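# Which tails adapt in polynomial time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors with heavy-tailed coefficients give posteriors that adapt to smoothness without hyperparameters. We determine how much of this adaptation reaches the output of the whitened pCN algorithm, started from the prior and stopped after $T$ steps. For series priors with $p$-exponential tails, $p<1$, we find the exact rate as a function of $T$. In polynomial time it is the rate of the Laplace prior, up to a logarithmic factor, and the posterior rate requires $\exp(n^c)$ steps. We then give priors for which polynomial time suffices. In particular, for overparameterized shallow ReLU networks with both weights and shifts sampled, the unmodified algorithm satisfies an oracle inequality after polynomially many steps, and adapts to every regularity $0<\beta\le2$. This holds for $p$ of order $1/\log n$, while the output is not even consistent if $p\log n\to\infty$. The proofs use no warm start, log-concavity or mixing bound.

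**Keywords:** adaptation, Bayesian neural networks, heavy tails, Markov chain Monte Carlo, statistical and computational trade-offs.

## 1 Introduction

A nonparametric method is adaptive if it attains the optimal rate without being told the smoothness of the unknown function. For Bayesian methods this property is proved for the posterior distribution. What the statistician obtains, however, is the state of a Markov chain after finitely many steps. A contraction theorem describes that state only if the chain has had time to find the relevant part of the parameter space.

This matters especially for priors that adapt through their tails, because their main appeal is computational: there is no hyperparameter to sample. Agapiou and Castillo [1] discovered this form of adaptation for polynomial tails. It was extended to Besov classes in [2] and to deep networks in [9]. Agapiou, Castillo and Egels [3] considered tails $\exp(-|x|^p/p)$ with $p<1$, beyond the log-concave range of [4]. They showed that rates improve polynomially as $p$ decreases, and that letting $p\to0$ gives adaptation for series priors and for overparameterized shallow ReLU networks. Their experiments use the whitened preconditioned Crank–Nicolson algorithm (wpCN) of [11, 12], started from the prior. These posteriors need not be unimodal, and the theory in [3] does not say what the algorithm returns.

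Existing results on sampling do not settle the question. The spectral gap of pCN is independent of the dimension [13], but this gives no polynomial dependence on the sample size. Polynomial-time guarantees are available under local log-concavity with a good starting point [20], and for discrete samplers under conditions on the design or the signal [16, 23]. Failure from a cold start is proved in [7] for Gaussian priors with specially constructed likelihoods, and [5] studies exit times from modes created by heavy-tailed errors. For neural networks, the running times in [22] can be exponential, while [18] uses a purpose-built sampler and does not address adaptation to smoothness.

We study the statistical error of the algorithm directly, and obtain the following results.

1. For series priors with $p<1$, we give matching upper and lower bounds on the error after $T$ steps. The polynomial gain over the Laplace prior found in [3] needs stretched-exponential time, however step sizes and temperatures are tuned.

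2. For the fully adaptive series priors of [1, 3], the error in polynomial time decays more slowly than every power of $n$. Letting $p$ tend to zero faster than in [3] repairs this: one prior and one polynomial running time give adaptation to every $\beta>0$.

3. For shallow ReLU networks of any polynomial width $N\ge n$, with weights and shifts both sampled, wpCN satisfies an oracle inequality in polynomial time. We know of no earlier polynomial-time guarantee with adaptive rates for a standard sampler of a Bayesian neural network. For $p$-exponential weights, the computational threshold is $p\asymp1/\log n$.

*Whitening.* Let $\theta\in\mathbb R^D$ have independent symmetric coordinates under the prior $\Pi$. Assume that $\theta_k$ has a density $q_k$, continuous and positive on an interval and zero elsewhere, and put $\overline\Pi_k(x)=\Pi(|\theta_k|>x)$. Let $G_k$ be the increasing odd map sending $\mathcal N(0,1)$ to $q_k$, and let $\mu=\mathcal N(0,I_D)$. Write $\Phi(z)\ge0$ for the negative log-likelihood at $\theta=(G_k(z_k))_k$. The posterior of $z$ is $d\nu\propto e^{-\Phi}d\mu$.

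*The sampler.* The wpCN chain with step size $\tau\in(0,1]$ starts at $z^{(0)}\sim\mu$. From $z$ it proposes
$$z'=\sqrt{1-\tau}\,z+\sqrt\tau\,W,\qquad W\sim\mu,$$
and accepts with probability $1\wedge e^{\Phi(z)-\Phi(z')}$. We write $f^{(t)}$ for the function encoded by $z^{(t)}$, and $\mathbb P$ for the joint law of the data and the chain. The number of steps $T$ may depend on $n$.

*Tuned samplers.* The lower bounds hold for a larger class. A *tuned sampler* starts at $z^{(0)}\sim\mu$. Before each step it chooses $\tau_1,\dots,\tau_D,\rho,\omega\in[0,1]$, using the data and its whole past. It proposes
$$z_k'=\sqrt{1-\tau_k}\,z_k-\tfrac12\omega\tau_k\,\partial_k\Phi(z)+\sqrt{\tau_k}\,W_k$$
and accepts with probability $1\wedge e^{\rho(\Phi(z)-\Phi(z'))}$. This covers adaptive and coordinatewise wpCN, annealing and tempering of the likelihood, and the unadjusted Langevin scheme ($\omega=1$, $\rho=0$).

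*The $p$-exponential law* has density $h_p(x)\propto\exp(-|x|^p/p)$ on $\mathbb R$.

*Outline.* Sections 2 and 3 treat series priors and networks, and Section 4 discusses the scope of the results. Section 5 proves two general bounds for the sampler, and Section 6 proves Theorem 1. The other proofs and two technical lemmas are in the supplement.

## 2 Series priors

We observe the Gaussian white noise model in sequence form,
$$X_k=f_{0,k}+\xi_k/\sqrt n,\qquad k\ge1,$$
with independent $\xi_k\sim\mathcal N(0,1)$.

*Definition of the prior.* The coefficients $f_1,\dots,f_n$ are independent with densities $q_k$, and $f_k=0$ for $k>n$. Thus $D=n$ and $\Phi=\frac n2\sum_{k\le n}(X_k-f_k)^2$. The $p$-exponential prior of regularity $\alpha>0$ is
$$f_k=\sigma_k\zeta_k,\qquad\sigma_k=k^{-1/2-\alpha},\qquad\zeta_k\sim h_p.\tag{1}$$

*Regularity and rates.* Let $\mathcal F^\beta(L)=\{f:|f_k|\le Lk^{-1/2-\beta}\text{ for all }k\}$, and let $f^\circ_k=Lk^{-1/2-\beta}$. For $\alpha>\beta$ and $0<p<1$, define
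$$N_*=n^{\frac1{2\beta+1+p(\alpha-\beta)}},\qquad T_*=\exp\big(N_*^{p(\alpha-\beta)}\big),\qquad\varepsilon_{n,T}=\Big(n\,\{\log(T\wedge T_*)\}^{\frac1p-1}\Big)^{-\frac\beta{\alpha+\beta+1}}.$$
For $T\ge T_*$ one has $\varepsilon_{n,T}=N_*^{-\beta}$, which is the posterior rate in [3, Theorems 1 and 2]. The rate of the Laplace prior, $p=1$, is $n^{-\beta/(\alpha+\beta+1)}$.

### 2.1 Rate of the sampler for $p$-exponential tails

**Theorem 1 (Upper bound).** *Consider the prior (1) with $0<p<1$. There is $\kappa_0=\kappa_0(p,\alpha)$, and for each $\kappa\ge\kappa_0$ a constant $C=C(p,\alpha,\kappa)$, with the following property. Let $0<\beta<\alpha$ and $f_0\in\mathcal F^\beta(L)$. Run wpCN with $\tau=n^{-\kappa}$ for $T\ge n^C$ steps. Then, for a large enough constant $M$,*
$$\mathbb P\big(\|f^{(T)}-f_0\|_2\le M\varepsilon_{n,T}\big)\to1.$$

**Theorem 2 (Lower bound).** *Consider the prior (1) with $0<p<1$. Let $0<\beta<\alpha$ and $f_0=f^\circ$. There is $c>0$ such that, for every tuned sampler and $n\le T\le T_*$,*
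$$\mathbb P\Big(\min_{t\le T}\|f^{(t)}-f_0\|_2\ge c\,\varepsilon_{n,T}\Big)\to1.$$

Running the chain for $T\le T_*$ steps therefore gives the Laplace rate with $n$ replaced by $n(\log T)^{1/p-1}$. The posterior rate is reached exactly when $\log T$ is at least of order $\log T_*$, a positive power of $n$.

The reason is that a coefficient must cross a barrier of height about $(n\sigma_k|X_k|)^{-p/(1-p)}$ to leave zero, and a chain of length $T$ crosses barriers of height about $\log T$. At moderate sample sizes the factor $(\log T)^{1/p-1}$ can be large, so these results are compatible with the experiments in [3].

### 2.2 Adaptation in polynomial time

We now allow general densities $q_k$ that do not depend on $n$. They are assumed symmetric, continuous, positive on $\mathbb R$ and nonincreasing on $[0,\infty)$.

**Theorem 3.**

*(i) Let $\alpha>\beta>0$, and suppose that $\overline\Pi_k(k^{-1/2-\alpha})=O(k^{-j})$ for every $j$. If $f_0=f^\circ$, there is $c>0$ such that, for every $C$ and every tuned sampler,*
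$$\mathbb P\Big(\min_{t\le n^C}\|f^{(t)}-f_0\|_2\ge c\,n^{-\frac\beta{\alpha+\beta+1}}\Big)\to1.$$

*(ii) Suppose that, for some $A>0$, one has $\inf_kk^Aq_k(x)>0$ for every $x$. There are $\kappa_0(A)$ and, for $\kappa\ge\kappa_0(A)$, a constant $C(A,\kappa)$ with the following property. Let $\beta>0$ satisfy $\overline\Pi_k(k^{-1/2-\beta})=O(k^{-7})$, and let $f_0\in\mathcal F^\beta(L)$. For wpCN with $\tau=n^{-\kappa}$ and $T\ge n^{C(A,\kappa)}$, and for $M$ large enough,*
$$\mathbb P\Big(\|f^{(T)}-f_0\|_2\le M(\log n/n)^{\frac\beta{2\beta+1}}\Big)\to1.$$

The posterior can afford a prior probability such as $e^{-\log^2k}$ for a large coefficient, at the price of a logarithmic factor in the rate. The sampler needs this probability to be polynomial.

**Corollary 1.** *Let $f_k=\sigma_k\zeta_k$, with $\zeta_k\sim h_{p_k}$ unless stated otherwise. The formulas for $p_k$ apply to large $k$, with $p_k=1$ for the remaining indices.*

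1. *Take $\sigma_k=k^{-1/2-\alpha}$ with $\alpha>\beta$, and $p_k=\log\log k/\log k$. For every $\epsilon>0$, every tuned sampler run for polynomial time has error at least $n^{-\beta/(\alpha+\beta+1)-\epsilon}$ at $f^\circ$, with probability tending to one.*
2. *Take $\sigma_k=\exp(-\log^{1+\gamma}k)$ with $\gamma>0$, and either $p_k=c/\log^{1+\gamma}k$ or i.i.d. Student variables $\zeta_k$. The same holds with the lower bound $n^{-\epsilon}$.*
3. *Take $\sigma_k=\exp(-\log^2k)$ and $p_k=16/\log^3k$. Then Theorem 3(ii) applies with $A=9$, for every $\beta>0$.*

The priors in the first two items are those of [3, Corollary 1] and the oversmoothed Student priors of [1].

## 3 Overparameterized shallow neural network priors

We observe independent pairs $(X_i,Y_i)$, $i\le n$, with
$$Y_i=f_0(X_i)+\xi_i.$$
The law $P_X$ of $X_i$ has a bounded density on $[0,1]$, the errors are standard normal and independent of the design, and $\|f_0\|_\infty\le F$. Put
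$$\mathcal L(f)=\frac12\sum_{i\le n}(Y_i-f(X_i))^2,\qquad\|f\|_n^2=\frac1n\sum_{i\le n}f(X_i)^2.$$

### 3.1 Definition of the prior

For a width $N\ge n$, let
$$f(x)=\sum_{k=1}^Nw_k(x-a_k)_+.\tag{2}$$
All $D=2N$ parameters are independent. The shifts $a_k$ are uniform on $[-1,1]$. The weights have a symmetric, continuous, positive density $q$ depending on $N$, and we write $\overline\Pi(x)=\Pi(|w_k|>x)$. Here $\Phi=\mathcal L(f)$. The shifts are fixed in [3]. We sample them, so the loss is not convex in the parameters.

We use the following conditions, for a fixed $A>0$:
$$\overline\Pi(x)\le N^{-20}e^{-x/N^6}\quad(x\ge N^{-3}),\qquad q(x)\ge N^{-A}e^{-|x|/N^6}\quad(|x|\le N^{10}).\tag{3}$$
They say that a weight is usually negligible, but takes any moderate value with polynomial probability. Similar conditions appear for shrinkage priors in [21].

The main example is the $p$-exponential law with a distant exponential cutoff:
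$$q(x)\propto h_p(N^tx)\,e^{-|x|/N^6},\qquad t\ge5\text{ fixed},\quad p=p_N\le1.\tag{4}$$
A Cauchy law of scale $N^{-24}$ with the same cutoff also satisfies (3).

### 3.2 Results for the sampler

Call a neuron *active* if $|w_k|>N^{-3}$, and let $m^{(T)}$ be the number of active neurons at time $T$. Let $\mathcal G_K$ be the set of functions bounded by $n$ that are affine on each piece of some partition of $[0,1]$ into at most $K$ intervals. These functions need not be continuous.

**Theorem 4 (Oracle inequality in polynomial time).** *Assume (3). There is $\kappa_0=\kappa_0(A)$, and for each $\kappa\ge\kappa_0$ a constant $C=C(A,\kappa)$, with the following property. Run wpCN with $\tau=N^{-\kappa}$ for $T\ge N^C$ steps. With probability tending to one,*
$$\|f^{(T)}-f_0\|_n^2+m^{(T)}\frac{\log N}n\ \le\ M\inf_{K\ge1}\ \inf_{g\in\mathcal G_K}\Big\{\|g-f_0\|_n^2+K\frac{\log N}n\Big\},$$
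*where $M$ depends only on $A$.*

The chain thus selects both the number of active neurons and their positions. Let $[f]_F=(-F)\vee(f\wedge F)$.

**Corollary 2.** *In Theorem 4, suppose that $N$ is polynomial in $n$ and that $f_0$ is $\beta$-Hölder, with $0<\beta\le2$. For $M'$ large enough,*
$$\mathbb P\Big(\|[f^{(T)}]_F-f_0\|_{2,P_X}\le M'(\log n/n)^{\frac\beta{2\beta+1}}\Big)\to1.$$

Neither the prior, the step size nor the running time depends on $\beta$. The oracle inequality also covers inhomogeneous functions. For example, a piecewise affine $f_0$ with $K$ pieces is recovered at rate $\sqrt{K\log n/n}$.

**Remark 1.** The proposal density is positive, so the chain converges to the posterior in total variation as $T\to\infty$. Theorem 4 and Corollary 2 therefore also hold for a draw from the untempered posterior.

With lighter tails the network does not leave zero.

**Theorem 5.** *Let $q$ be nonincreasing on $[0,\infty)$, and let the shifts be either random as above or fixed in $[-1,1]$. Let $\delta_n\to0$ be positive. For every tuned sampler and every $T$,*
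$$\mathbb P\Big(\max_{t\le T}\|f^{(t)}\|_\infty>2\delta_n\Big)\le3N(T+1)\,\overline\Pi(\delta_n/N)^{1/17}+o(1).$$

**Corollary 3.** *Take the weights (4), with $N\ge n$ polynomial in $n$.*

1. *If $p\log N$ is bounded and at least $2$, then wpCN attains the adaptive rates of Corollary 2 in polynomial time.*
2. *If $p\log N\to\infty$, then the output of every tuned sampler run for polynomial time tends uniformly to zero in probability, whatever $f_0$ is.*

Theorem 5 also applies to the weights of [3, Theorem 4(ii)] at width $n$, namely $w_k=n^{-7/5}\zeta_k$ with $\zeta_k\sim h_p$ and $p$ fixed. Taking $\delta_n=n^{-1/5}$ shows that the network (2) stays near zero for $\exp(cn^{p/5})$ steps.

## 4 Discussion

The tails needed for computation are heavier than those needed for posterior contraction. A small fixed $p$ brings the posterior close to the minimax exponent, but it leaves the polynomial-time exponent of wpCN at its Laplace value. For networks, the scale $p\asymp1/\log n$, introduced in [3] for statistical reasons, is also where the computational transition occurs.

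The lower bounds concern tuned samplers, not all algorithms. In white noise, for instance, the posterior is a product and can be sampled one coordinate at a time.

The upper bounds control the error of the last iterate. They do not show that the chain has mixed, and they say nothing about credible sets. Their polynomial exponents are large and have not been optimized.

Theorem 4 uses the exponential cutoff in (3) to keep the weights polynomially bounded. It also uses the order structure of a one-dimensional input. Multivariate inputs and deep networks remain open.

## 5 Two general bounds for the sampler

By Lemma 1 of the supplement,
$$\frac{e^{-u^2/2}}{2(1+u)}\le\overline\Pi_k(G_k(u))\le e^{-u^2/2},\qquad u\ge0.\tag{5}$$

### 5.1 A local prior mass inequality

Put $H(z)=\Phi(z)+|z|^2/2$, and fix a box $\mathcal B=\prod_k[-R_k,R_k]$ with $R_k\ge1$. For $z\in\mathcal B$, $S\subset\{1,\dots,D\}$ and $B\ge0$, let $\mathcal C_S(z,B)$ be the connected component containing $z$ of
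$$\{y\in\mathcal B:\ y_k=z_k\text{ for }k\notin S,\ \ H(y)\le H(z)+B\}.$$
It contains every point that can be reached within $\mathcal B$ by moving the coordinates in $S$ over a barrier of height at most $B$. Let $\mu_S$ be the standard Gaussian measure in those coordinates.

**Proposition 1.** *Let $\mu(\Phi\le V)\ge1/2$ and $Q\ge\max(10,D,V+4,R_1,\dots,R_D)$. Suppose that $\Phi$ is $Q$-Lipschitz on the set of points within distance $1/Q$ of $\mathcal B$. Run wpCN with $\tau\le Q^{-8}$, started from $\mu(\cdot\mid\Phi\le V)$. Put $z=z^{(T)}$ and $\theta_k=G_k(z_k)$.*

*(a) The law of $z$ is bounded by the measure $2e^{V-\Phi}\mu$.*

*(b) For nonempty $S$, $B\ge0$ and $\delta>0$, the probability that $z\in\mathcal B$ and that*
$$\int_{\mathcal C_S(z,B)}e^{-\Phi}\,d\mu_S\ \le\ \delta^{-1}e^{-\Phi(z)}\prod_{k\in S}8R_k^2\,\overline\Pi_k(|\theta_k|)\tag{6}$$
*fails is at most $2\delta+e^B\tau^{-|S|-1}T^{-1/8}$.*

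Starting from $\mu$ instead changes the probability of any event by at most $\mu(\Phi>V)$.

The idea that entropy dissipation forces local equilibrium long before mixing comes from [6, 17]; see [24] for a related analysis of hitting times. Comparison along paths of limited height goes back to [15].

*Proof.* **Step 1: entropy dissipation.** Let $P$ be the transition kernel, which is reversible for $\nu$, and let $u_t$ be the density of $z^{(t)}$ with respect to $\nu$. Then $u_{t+1}=Pu_t$. With $Z=\int e^{-\Phi}d\mu\le1$, we have $u_0\le2Ze^V$, and hence $u_t\le2Ze^V$ for all $t$. This proves (a).

Define
$$E_t=\int u_t\log u_t\,d\nu\in[0,V+1],\qquad\Gamma_t(z)=\int|u_t(z)-u_{t+1}(y)|\,P(z,dy).$$
The Kullback–Leibler divergence of $u_t(z)\nu(dz)P(z,dy)$ from $u_{t+1}(y)\nu(dz)P(z,dy)$ equals $E_t-E_{t+1}$. Pinsker's inequality gives
$$\Big(\int\Gamma_t\,d\nu\Big)^2\le2(E_t-E_{t+1}).\tag{7}$$

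The numbers $\Delta_t=\int|u_t-u_{t+2}|\,d\nu$ are nonincreasing, because $P$ contracts $L^1(\nu)$. They also satisfy $\Delta_t\le\int\Gamma_t\,d\nu$. Summing (7) gives $\Delta_T\le\sqrt{2Q/T}$.

On $(0,e^{V+1}]$, the derivative of $x\log x$ lies between $-x^{-1/2}$ and $V+2$. Hence $x\log x-y\log y\le(V+2)|x-y|+2\sqrt{|x-y|}$ there. Since $\Delta_T\le2$,
$$E_T-E_{T+1}\le E_T-E_{T+2}\le(V+2)\Delta_T+2\sqrt{\Delta_T}\le2Q\sqrt{\Delta_T}.$$
Write $u=u_T$ and $\Gamma=\Gamma_T$. Applying (7) again,
$$\int\Gamma\,d\nu\le3Q\,T^{-1/8}.\tag{8}$$

**Step 2: nearby points.** Let $y,\tilde y$ be within $\sqrt\tau$ of $\mathcal B$ and of each other. Their proposal laws are at total variation distance at most $(2\pi)^{-1/2}<0.4$.

Since $|y|\le Q^2$, a proposal $y'$ from $y$ satisfies $E|y'-y|\le\tau Q^2+\sqrt{\tau D}\le2Q^{-3}$. So $|y'-y|\le1/(4Q)$ with probability at least $0.9$. By the Lipschitz condition, such a point is accepted with probability at least $e^{-1/2}$, both from $y$ and from $\tilde y$.

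Thus $P(y,\cdot)$ and $P(\tilde y,\cdot)$ have a common minorant of mass at least $1/4$. Integrate $|u(y)-u(\tilde y)|\le|u(y)-u_{T+1}(y')|+|u(\tilde y)-u_{T+1}(y')|$ against it to obtain
$$|u(y)-u(\tilde y)|\le4\{\Gamma(y)+\Gamma(\tilde y)\}.\tag{9}$$
Also $|H(y)-H(\tilde y)|\le2Q^2\sqrt\tau\le\log2$.

**Step 3: paths.** Let $s=|S|$ and $\eta=\sqrt\tau/s$. For $z\in\mathcal B$, tile $z+\mathbb R^S$ by closed cubes of side $\eta$ centred at the points of $z+\eta\mathbb Z^S$. Let $\Lambda(z)$ be the set of centres of the cubes that meet $\mathcal C_S(z,B)$.

As $\mathcal C_S(z,B)$ is connected, each $y\in\Lambda(z)$ is joined to $z$ by a simple path in $\Lambda(z)$ with steps of length at most $\sqrt\tau$. By (9),
$$u(z)\le u(y)+8\sum_{\Lambda(z)}\Gamma.\tag{10}$$
Put $I(z)=\int_{\mathcal C_S(z,B)}e^{H(z)-H(y)}dy_S$. By Step 2,
$$H\le H(z)+B+\log2\ \text{ on }\Lambda(z),\qquad I(z)e^{-H(z)}\le2\eta^s\sum_{\Lambda(z)}e^{-H}.$$
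Averaging (10) over $y$ with weights proportional to $e^{-H(y)}$ therefore gives
$$u(z)e^{-H(z)}\le\frac{2\eta^s}{I(z)}\sum_{\Lambda(z)}ue^{-H}+16e^B\sum_{\Lambda(z)}\Gamma e^{-H}.$$

All the sets $\Lambda(z)-z$ lie in one fixed set, whose cardinality is at most $\prod_{k\in S}(5R_k/\eta)\le\tau^{-s}$. Extend both sums to this set of offsets, and integrate over
$$\Big\{z\in\mathcal B:\ I(z)>\delta^{-1}\prod_{k\in S}5R_k\Big\}.$$
We have $d\nu\propto e^{-H}dz$, and Lebesgue measure is translation invariant. By (8), the probability of the displayed set is therefore at most
$$2\delta+48Qe^B\tau^{-s}T^{-1/8}\le2\delta+e^B\tau^{-s-1}T^{-1/8}.$$
At every other point of $\mathcal B$,
$$\int_{\mathcal C_S(z,B)}e^{-\Phi}d\mu_S\le\delta^{-1}e^{-\Phi(z)}\prod_{k\in S}\frac{5R_k}{\sqrt{2\pi}}\,e^{-z_k^2/2}.$$
By (5), $e^{-z_k^2/2}\le4R_k\overline\Pi_k(|\theta_k|)$. This proves (6). ∎

### 5.2 A trapping bound

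The second bound is an exponential drift argument in the style of [14]. It applies even though the acceptance step couples all coordinates.

**Proposition 2.** *Let $b>0$ and $S\subset\{1,\dots,D\}$. Suppose that $|\partial_k\Phi(z)|\le b/12$ for all $k\in S$ whenever $\max_{j\in S}|z_j|\le2b$. For every tuned sampler,*
$$P\Big(\max_{t\le T}\max_{k\in S}|z_k^{(t)}|\ge b\Big)\le3|S|(T+1)e^{-b^2/8}.$$

*Proof.* Stop the chain when some coordinate in $S$ first leaves $(-b,b)$. Modify the acceptance probability by clipping the coordinates in $S$ of the proposal to $[-2b,2b]$ before evaluating $\Phi$. The modification can have an effect only if $|W_k|>b/2$ for some $k\in S$ at some step. This has probability at most $|S|Te^{-b^2/8}$.

Consider one step of the modified chain before it is stopped. Fix $k\in S$, and condition on the past, the tuning parameters and $(W_j)_{j\ne k}$. Let $\bar z=\max(z_k,b/2)$. The proposed coordinate is $Y\sim\mathcal N(m,\tau_k)$, with
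$$m\le\bar z-\tau_kb/4+\tau_kb/24.$$
It is accepted with probability $a(Y)$, where $\log a$ is $(b/12)$-Lipschitz on $\mathbb R$.

Put $\lambda=b/4$. Exponential tilting of the Gaussian law gives
$$E[a(Y)e^{\lambda Y}]=e^{\lambda m+\lambda^2\tau_k/2}\,E\,a(Y+\lambda\tau_k)\le e^{\lambda\bar z}\,E\,a(Y),$$
because $-\frac14+\frac1{24}+\frac18+\frac1{12}=0$. The expected increment of $e^{\lambda z_k}$ is $E[a(Y)(e^{\lambda Y}-e^{\lambda z_k})]$, so it is at most $e^{\lambda\bar z}-e^{\lambda z_k}\le e^{b^2/8}$.

Initially $Ee^{\lambda z_k}=e^{b^2/32}$. The stopped chain therefore satisfies $Ee^{\lambda z_k}\le(T+1)e^{b^2/8}$ at time $T$. By Markov's inequality, $z_k\ge b$ has probability at most $(T+1)e^{-b^2/8}$. The same argument applies to $-z_k$, and a union bound completes the proof. ∎

## 6 Proof of Theorem 1

In all the proofs, $n$ is taken large enough.

**Preparation.** We work on the event $\{\sum_{k\le n}\xi_k^2\le2n,\ \max_{k\le n}\xi_k^2\le4\log n\}$, whose probability tends to one. Fix $\epsilon\in(0,1/2)$. Under the prior, $\|f\|_2$ is bounded in probability. Hence $\mu(\Phi>V)\le\epsilon$ for $V=C_1n$, with $C_1$ a large constant. We start the chain from $\mu(\cdot\mid\Phi\le V)$. The constants $\kappa_0$, $C$ and $M$ will not depend on $\epsilon$, so we can let $\epsilon\to0$ at the end.

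Write $f=f^{(T)}$. By Proposition 1(a), $\Phi(z^{(T)})\le2V$ with probability at least $1-2e^{-V}$. On this event $|f_k|\le C_2$ for all $k$, for some constant $C_2$. Enlarge $C_2$ so that it also bounds $|X_k|+1$ and $G_k(1)$, and set $R_k=G_k^{-1}(C_2)$.

By Lemma 2(b), Proposition 1 applies with $Q$ a power of $n$ whose exponent depends only on $(p,\alpha)$. This determines $\kappa_0$.

Put $\phi_k(w)=n(X_k-w)^2/2$ and $B=\frac1{16}\log T$. Let $\mathcal C_k$ be the interval of values of the $k$th coefficient corresponding to $\mathcal C_{\{k\}}(z^{(T)},B)$. For $T\ge n^{32(\kappa+1)}$, Proposition 1(b) gives
$$\int_{\mathcal C_k}e^{-\phi_k(w)}q_k(w)\,dw\le8\delta_k^{-1}R_k^2\,e^{-\phi_k(f_k)}\,\overline\Pi_k(|f_k|)\qquad\text{for all }k\le n,\tag{11}$$
outside an event of probability at most $2\sum_k\delta_k+o(1)$. Here we take $\delta_k=n^{-2}$.

Let $\psi_k(w)=|w/\sigma_k|^p/p$. By Lemma 2(b), there is $C_0=C_0(p,\alpha)$ such that, for $k\le n$ and $|w|\le C_2$, each of
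$$\tfrac12G_k^{-1}(w)^2,\qquad-\log\overline\Pi_k(|w|),\qquad-\log q_k(w)$$
is within $C_0\log n$ of $\psi_k(w)$. We require in addition that $T\ge n^{64C_0}$.

Finally, put
$$\ell=\log(T\wedge T_*),\qquad K=(n\ell^{1/p-1})^{1/(\alpha+\beta+1)},$$
so that $\varepsilon_{n,T}=K^{-\beta}$. We have
$$\ell\ge\log n,\qquad K\le N_*,\qquad\ell^{1/p}\le K^{\alpha-\beta}.\tag{12}$$
For the last inequality, the ratio of its two sides increases with $\ell$ and equals one at $\ell=\log T_*$.

**Indices $k\le K$.** Suppose that $|f_k-X_k|>M_1K^{-1/2-\beta}$, where $M_1\ge1$. Put
$$r=c_pK^{-1/2-\alpha}\ell^{1/p},\qquad c_p=(p/32)^{1/p}.$$
By (12), $r\le|f_k-X_k|$. Move from $f_k$ towards $X_k$ by a distance at most $r$. Along this move $\phi_k$ decreases. By subadditivity of $x^p$, the function $\psi_k$ increases by at most $(r/\sigma_k)^p/p\le\ell/32$. So $H$ increases by at most $\ell/32+2C_0\log n\le B$, and the whole segment lies in $\mathcal C_k$.

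On the far half of the segment, $\phi_k$ has decreased by at least
$$nr|f_k-X_k|/4\ge M_1c_p\ell/4.$$
Restrict the integral in (11) to this half. As $1/r$ and $R_k$ are polynomially bounded, we obtain
$$M_1c_p\ell/4\le\ell/32+C_3\log n,\qquad C_3=C_3(p,\alpha).$$
For large $M_1$ this contradicts $\ell\ge\log n$. Hence $|f_k-X_k|\le M_1K^{-1/2-\beta}$.

**Indices $K<k\le n$.** Take also $M_1\ge4L$, and suppose that $f_k>M_1k^{-1/2-\beta}$. The negative case is symmetric.

Every $w\in[f_k/4,f_k]$ satisfies $w\ge f_{0,k}$. If $w\ge X_k$, then $\phi_k(w)\le\phi_k(f_k)$. Otherwise $\phi_k(w)\le\xi_k^2/2\le2\log n$. The Gaussian part of $H$ decreases when $w$ moves towards zero, so $[f_k/4,f_k]\subset\mathcal C_k$.

Restricting (11) to $[f_k/4,f_k/2]$ gives $(1-2^{-p})\psi_k(f_k)=O(\log n)$. This is impossible, since $\psi_k(f_k)\ge K^{p(\alpha-\beta)}$, which is at least a positive power of $n$. Hence $|f_k|\le M_1k^{-1/2-\beta}$.

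Combining the two ranges,
$$\|f-f_0\|_2^2\lesssim K^{-2\beta}+K\frac{\log n}n+\sum_{k>K}k^{-1-2\beta}\lesssim K^{-2\beta},$$
where the last step uses $K\le N_*$ and $\alpha>\beta$. ∎

## References

[1] S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52, 2024.

[2] S. Agapiou, I. Castillo and P. Egels. Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

[3] S. Agapiou, I. Castillo and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

[4] S. Agapiou, M. Dashti and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27, 2021.

[5] S. Agrawal, S. Grazzi and G. O. Roberts. On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931, 2026.

[6] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

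[7] A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381, 2023.

[8] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[9] I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *J. Mach. Learn. Res.* 26, 2025.

[10] T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* 48, 2012.

[11] V. Chen, M. M. Dunlop, O. Papaspiliopoulos and A. M. Stuart. Dimension-robust MCMC in Bayesian inverse problems. arXiv:1803.03344, 2018.

[12] S. Cotter, G. Roberts, A. Stuart and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.* 28, 2013.

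[13] M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24, 2014.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[15] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.

[16] J. Kim and V. Ročková. On mixing rates for Bayesian CART. arXiv:2306.00126.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

[18] C. McDonald and A. R. Barron. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

[19] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.* 44, 2010.

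[20] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26, 2024.

[21] Q. Song and F. Liang. Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66, 2023.

[22] T. Suzuki and S. Akiyama. Benefit of deep learning with non-convex noisy gradient descent: provable excess risk bound and superiority to kernel methods. *ICLR*, 2021.

[23] Y. Yang, M. J. Wainwright and M. I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44, 2016.

[24] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

# Supplementary material

## A Remaining proofs

### A.1 Proof of Theorem 2

Define $\ell$ and $K$ as in Section 6, so that (12) holds. Let $b^2=24\ell$ and $S=\{k:MK<k\le2MK\}$, with $M$ a large constant. Since $K\le N_*$, with probability tending to one $|X_k|\le2f_k^\circ$ for all $k\in S$.

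For $k\in S$ and $|z_k|\le2b$, Lemma 2(b) and (12) give
$$|G_k(z_k)|\lesssim\sigma_k\ell^{1/p}\le M^{-(\alpha-\beta)}k^{-1/2-\beta}.$$
So $|G_k(z_k)|\le f_k^\circ/2$ if $M$ is large. The same lemma then gives
$$|\partial_k\Phi(z)|\le3nf_k^\circ G_k'(z_k)\lesssim b\,n\ell^{1/p-1}k^{-(\alpha+\beta+1)}\le bM^{-(\alpha+\beta+1)}.$$
The implicit constants do not depend on $M$, so Proposition 2 applies for large $M$.

Its error probability is at most $3n(T+1)T^{-3}\to0$. Outside that event, for all $t\le T$,
$$\|f^{(t)}-f^\circ\|_2^2\ge\tfrac14\sum_{k\in S}(f_k^\circ)^2\gtrsim K^{-2\beta}.\qquad∎$$

### A.2 Proof of Theorem 3 and Corollary 1

**Part (i).** We may assume $C\ge1$. Take $K=n^{1/(\alpha+\beta+1)}$, $b^2=24C\log n$ and $S=\{k:MK<k\le2MK\}$.

By (5), $\overline\Pi_k(G_k(2b+1))$ is at least a fixed negative power of $n$. The hypothesis therefore implies $G_k(2b+1)\le k^{-1/2-\alpha}\le f_k^\circ/2$ for $k\in S$. As before, $|X_k|\le2f_k^\circ$ on $S$ with probability tending to one. By Lemma 1, for $|z_k|\le2b$,
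$$|\partial_k\Phi(z)|\le3nf_k^\circ\,e(1+2b)\,k^{-1/2-\alpha}\le9eLbM^{-(\alpha+\beta+1)}.$$
For large $M$, Proposition 2 gives the result as in Section A.1.

**Part (ii).** We repeat the preparation in Section 6 up to (11). The tail assumption gives $\sum_kf_k^2<\infty$ almost surely, by Borel–Cantelli, and also $\sup_kG_k(1)<\infty$.

The density assumption and (5) give $R_k^2\le2A\log k+O(1)$. Moreover $G_k'\le1/q_k(G_k)=O(n^A)$ as long as $|G_k|\le C_2+1$. So Proposition 1 applies with $Q=n^{A+2}$.

Require also that $B\ge(A+6)\log n$. By convexity of $\phi_k$,
$$\mathcal C_k\supset\{w:\ |w|\le C_2,\ \phi_k(w)\le\phi_k(f_k)+5\log n\}.$$
Let $K=(n/\log n)^{1/(2\beta+1)}$. Take $\delta_k=n^{-2}$ for $k\le K$ and $\delta_k=k^{-2}$ for $k>K$, so that $\sum_k\delta_k\to0$.

For $k\le K$, restrict (11) to $|w-X_k|\le n^{-1/2}$. This gives $\phi_k(f_k)\le(A+3)\log n$.

For $k>K$, we may assume $\xi_k^2\le3\log k$, since this holds for all such $k$ with probability tending to one. Put $t_k=k^{-1/2-\beta}$, and suppose that $|f_k|>(3L+2)t_k$. For $|w|\le t_k$,
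$$\phi_k(w)\le n(L+1)^2t_k^2+\xi_k^2,\qquad\phi_k(f_k)\ge n(L+1)^2t_k^2-\xi_k^2/2.$$
Thus $\phi_k(w)\le\phi_k(f_k)+\frac92\log k$, and $[-t_k,t_k]\subset\mathcal C_k$. This interval has prior mass at least $1/2$. So (11) gives $k^{-9/2}\lesssim k^2(\log k)k^{-7}$, a contradiction.

It follows that $\|f-f_0\|_2^2\lesssim K\log n/n+K^{-2\beta}$, which proves (ii). ∎

**Corollary 1.** We use Lemma 2(a), where $J(y)=e^y-1-y$.

In item 1, for $\beta<\alpha'<\alpha$,
$$-\log\overline\Pi_k(k^{-1/2-\alpha'})\gtrsim(\log k)^{1+\alpha-\alpha'}/\log\log k.$$
Apply Theorem 3(i) with $\alpha'$ close to $\alpha$.

In item 2, for both choices of $\zeta_k$ and every $\alpha'$, the left side above is at least a multiple of $\log^{1+\gamma}k$. Apply Theorem 3(i) with $\alpha'$ arbitrarily large.

In item 3, let $x$ be either a fixed positive number or $k^{-1/2-\beta}$. Then $\log(x/\sigma_k)\sim\log^2k$. Since $J(y)\sim y^2/2$ at zero,
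$$J\big(p_k\log(x/\sigma_k)\big)/p_k\sim8\log k.$$
This gives both hypotheses of Theorem 3(ii). ∎

### A.3 Proof of Theorem 4

We first show that no exchange of a bounded number of neurons improves the output by much. We then add up exchanges on consecutive blocks of the design. This passage from local to global optimality follows the analysis of local search in geometric optimization [10, 19].

**Step 1: preparation.** Order the design as $X_1<\dots<X_n$, and put $X_0=-1$ and $X_{n+1}=1$. With probability tending to one, the data satisfy the following.

- The number $V=n+\sum_iY_i^2$ is at most $C_Fn$, for a constant $C_F$.
- Any two of $X_1,\dots,X_n$ are at least $n^{-3}$ apart.
- On each block of consecutive design points, the projection of $(\xi_i)$ onto affine functions has squared Euclidean norm at most $6\log n$.

The second property uses the bounded design density. The third follows from $P(\chi^2_2>6\log n)=n^{-3}$ and a union bound.

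If no neuron is active, then $\|f\|_\infty\le1$ and $\Phi\le V$. So $\mu(\Phi>V)\le N^{-19}$, and we may start the chain from $\mu(\cdot\mid\Phi\le V)$.

Let $G$ be the whitening map of a weight, and let $w=G(u)$. From (3) and (5),
$$u^2/2\ge|w|/N^6\qquad\text{if }|w|\ge N^{-3}\text{ and }|u|\le N^2+1,\tag{13}$$
$$u^2/2\le|w|/N^6+A\log N\qquad\text{if }|w|\le N^{10}-1.\tag{14}$$
In particular, $|G(u)|\le N^{10}$ for $|u|\le N^2+1$. In this range, Lemma 1 and (3) give
$$G'(u)\le(1+|u|)\,\overline\Pi(|w|)/q(w)\le2(1+|u|)N^A.$$
The whitening map of a shift is $1$-Lipschitz. Proposition 1 therefore applies with all $R_k=N^2$ and $Q=N^{A+30}$. We take $\kappa_0=8(A+30)$.

Write $z=z^{(T)}$ and $m=m^{(T)}$. Proposition 1(a) shows that, with probability tending to one,
$$\Phi(z)\le2V,\qquad\max_k|z_k|\le N,\qquad m\le N/2.$$
Indeed, the three error probabilities are at most $2e^{-V}$, $4Ne^{V-N^2/2}$ and $2e^V2^NN^{-10N}$. Almost surely, no shift equals one of $X_0,\dots,X_{n+1}$.

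Set
$$r=\lceil4A\rceil+120,\qquad s=3r,\qquad B=(s+4)(A+15)\log N.$$
Apply Proposition 1(b) to every nonempty $S$ with $|S|\le s+8$, taking $\delta=(2N)^{-|S|-1}$. The terms $2\delta$ add up to at most $e/N$. The other error terms add up to $o(1)$ if $T\ge N^C$ with $C=C(A,\kappa)$ large. We may thus assume that (6) holds for all these sets.

Let $\bar f$ be the sum of the active neurons, so that $\|f^{(T)}-\bar f\|_\infty\le2N^{-2}$. If a function has loss $O(N)$, a uniform perturbation of size $3N^{-2}$ changes its loss by at most one, by Cauchy–Schwarz. In particular $|\mathcal L(\bar f)-\Phi(z)|\le1$, and $|\bar f(X_i)|\le N$ for $i\le n$.

**Step 2: an exchange inequality.** Let $I$ be a set of at most $s$ active neurons, and put $\|w_I\|_1=\sum_{k\in I}|w_k|$. Take four pairs $(v_j,b_j)\in\mathbb R\times[-1,1]$ with
$$\sum_{j\le4}|v_j|\le\|w_I\|_1+N^6,\tag{15}$$
and define
$$\tilde f(x)=\bar f(x)-\sum_{k\in I}w_k(x-a_k)_++\sum_{j\le4}v_j(x-b_j)_+.$$
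We claim that
$$\mathcal L(\bar f)+14|I|\log N\le\mathcal L(\tilde f)+r\log N.\tag{16}$$
We may assume $\mathcal L(\tilde f)\le\mathcal L(\bar f)+14s\log N$, since otherwise (16) is immediate. By (13) and (15), $|v_j|\le N^9$.

Choose four inactive neurons $k_1,\dots,k_4$. Let $S$ consist of their eight coordinates and the weight coordinates in $I$. Let $U$ be the set of values of these parameters such that
$$|w_k'|\le N^{-3}\quad(k\in I),$$
$$|w_{k_j}'-v_j|\le N^{-3},\qquad|a_{k_j}'-b_j|\le N^{-12},\qquad|a_{k_j}'|\le1-N^{-13}\quad(j\le4).$$
Each corresponding network is uniformly within $3N^{-2}$ of $\tilde f$, so its loss is at most $\mathcal L(\tilde f)+1$. By (3) and (15),
$$\Pi(U)\ge\tfrac12N^{-4(A+16)}\exp\big(-1-\|w_I\|_1/N^6\big).\tag{17}$$

We check that, in whitened coordinates, $U\subset\mathcal C_S(z,B)$. To reach a point of $U$, first move the four shifts monotonically to their new values. Their weights are inactive, so the loss stays below $\Phi(z)+2$. By (5), the Gaussian part of $H$ rises by at most $52\log N$.

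Next move the weights in $S$ along the straight segment to their new values. On this segment, the loss and the $\ell_1$ norm of the moving weights are both convex. The loss thus stays below $\Phi(z)+14s\log N+2$, and the $\ell_1$ norm stays below $\|w_I\|_1+N^6+1$. Use (13) at the initial point and (14) along the segment. The Gaussian part of $H$ then rises by at most a further $(s+4)A\log N+2$.

The total rise of $H$ is at most $B$. By (14), the path also stays in the box $\mathcal B$. This proves the inclusion.

Now apply (6), bounding $\overline\Pi(|w_k|)$ by (3) for $k\in I$, and the other tail probabilities by one. Since $(2N)^{|S|+1}(8N^4)^{|S|}\le N^{6|I|+54}$,
$$\Pi(U)\,e^{-\mathcal L(\tilde f)-1}\le N^{6|I|+54}\,e^{-\mathcal L(\bar f)+1}\,N^{-20|I|}\,e^{-\|w_I\|_1/N^6}.$$
Together with (17), this gives (16).

**Step 3: each gap contains fewer than $r$ active shifts.** Suppose that some gap $(X_i,X_{i+1})$, $0\le i\le n$, contains the shifts of a set $I$ of $r$ active neurons.

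Replace those with positive weights by one neuron, whose weight is their total weight and whose shift is their weighted mean shift. Do the same for the negative weights, and give the other two new neurons weight zero. This preserves the $\ell_1$ norm and the values at all design points. Then (16) gives $14r\le r$, a contradiction.

**Step 4: comparison with $g\in\mathcal G_K$.** Divide $\{1,\dots,n\}$ into consecutive blocks, from left to right. End the current block $\{i,\dots,j\}$ as soon as one of the following holds:

- the interval $(X_{i-1},X_j)$ contains at least $r$ active shifts;
- $j=n$, or $X_{j+1}$ lies in a different piece of $g$ from $X_j$.

There are at most $m/r+K$ blocks. For a given block, let $I$ be the set of active neurons with shifts in $(X_{i-1},X_{j+1})$. By Step 3, $|I|\le3r=s$. Every active neuron belongs to at least one such set.

Suppose first that $j<n$. Let $\tilde f$ equal $\bar f$ outside $(X_{i-1},X_{j+1})$, equal $g$ on $[X_i,X_j]$, and interpolate linearly on the two remaining gaps. This function is obtained from $\bar f$ by deleting the neurons in $I$ and adding neurons at $X_{i-1}$, $X_i$, $X_j$ and $X_{j+1}$.

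We verify (15). The new segments have slopes at most $2N^4$ in absolute value, by the spacing of the design. The same bound holds for the average slope $\bar s$ of $\bar f$ on $[X_{i-1},X_{j+1}]$. On that interval, $\bar f'$ takes a value at most $\bar s$ and a value at least $\bar s$. Its total variation there is at most $\|w_I\|_1$. Hence
$$|\bar f'(X_{i-1})-\bar s|+|\bar f'(X_{j+1})-\bar s|\le\|w_I\|_1.$$
The new weights are the jumps in the slope of $\tilde f$, so
$$\sum_{l\le4}|v_l|\le|\bar f'(X_{i-1})|+|\bar f'(X_{j+1})|+12N^4\le\|w_I\|_1+16N^4.$$

For the last block, continue the affine piece of $g$ to the right. Only the new neurons at $X_{i-1}$ and $X_i$ are needed. The same argument, with the average slope on $[X_{i-1},X_n]$, verifies (15).

In each case, $\tilde f$ agrees with $g$ at the design points of the block and with $\bar f$ at all the others. The differences $\mathcal L(\tilde f)-\mathcal L(\bar f)$ therefore add up to $\mathcal L(g)-\mathcal L(\bar f)$. Summing (16) over the blocks gives
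$$\mathcal L(\bar f)+13m\log N\le\mathcal L(g)+rK\log N.\tag{18}$$

**Step 5: the noise.** The function $\bar f-g$ is affine on each of at most $m+K$ intervals. By Step 1 and Cauchy–Schwarz,
$$\sum_i\xi_i(\bar f-g)(X_i)\le\sqrt{6(m+K)\,n\log n}\ \|\bar f-g\|_n\le12(m+K)\log N+\frac n8\|\bar f-g\|_n^2.$$
Expand the losses in (18), and use $\|\bar f-g\|_n^2\le2\|\bar f-f_0\|_n^2+2\|g-f_0\|_n^2$. We obtain
$$\frac n4\|\bar f-f_0\|_n^2+m\log N\le\frac{3n}4\|g-f_0\|_n^2+(r+12)K\log N.$$
This holds simultaneously for all $K$ and all $g\in\mathcal G_K$. Since $\|f^{(T)}-\bar f\|_\infty\le2N^{-2}$, the theorem follows. ∎

### A.4 Proof of Corollary 2

Linear interpolation of $f_0$ on $K$ equal intervals has uniform error $O(K^{-\beta})$. With $K\asymp(n/\log n)^{1/(2\beta+1)}$, Theorem 4 bounds both $\|\bar f-f_0\|_n^2$ and $m\log n/n$ by a multiple of $(\log n/n)^{2\beta/(2\beta+1)}$.

To pass to the population norm, consider the sets
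$$E=\{x\in I:\ |[cx+d]_F-f_0(x)|>y\},$$
where $I$ is an interval, $c,d\in\mathbb R$ and $y>0$. They are Boolean combinations of boundedly many positivity sets of functions in the span of $1,x,f_0$. So they form a class of bounded VC dimension.

Let $P_n$ be the empirical law of the design. The relative deviation inequality of Vapnik and Chervonenkis [8, Theorem 5.1] gives, with probability tending to one,
$$P_X(E)\le2P_n(E)+C'\log n/n$$
simultaneously for all these sets. Integrate against $2y\,dy$ on $[0,2F]$, and sum over the at most $m+1$ affine pieces of $\bar f$. This gives
$$\|[\bar f]_F-f_0\|_{2,P_X}^2\le2\|\bar f-f_0\|_n^2+4C'F^2(m+1)\log n/n.$$
Replacing $\bar f$ by $f^{(T)}$ changes the norm by at most $2N^{-2}$. ∎

### A.5 Proof of Theorem 5 and Corollary 3

Put $\epsilon_n=\overline\Pi(\delta_n/N)$. The bound is trivial unless $\epsilon_n\le N^{-17}$, so assume this. Define $b$ by $G(2b+1)=\delta_n/N$. Then $b\to\infty$, and (5) gives $\epsilon_n\ge e^{-17b^2/8}$.

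Let $S$ be the set of weight coordinates. If they all lie in $[-2b,2b]$, then $\|f\|_\infty\le2\delta_n$. By Lemma 1, for $k\in S$,
$$|\partial_k\Phi|\le2\sum_i(|Y_i|+2\delta_n)\cdot e(1+2b)\frac{\delta_n}N.$$
On the event $\{\sum_i|Y_i|\le(F+1)n\}$, whose probability tends to one, this is at most $b/12$. Proposition 2 proves Theorem 5. ∎

For Corollary 3, put $u=p\log N$, which is at least $2$ in both cases. Let $q^0$ be the density of $N^{-t}\zeta$ with $\zeta\sim h_p$, and let $\overline\Pi^0$ be its tail. By Lemma 2(a),
$$\overline\Pi^0(N^{-3})\le N^{-J(2u)/u}\le N^{-24},$$
since $J(2u)/u$ is increasing and $J(4)/2>24$. Hence $q(x)=c\,q^0(x)e^{-|x|/N^6}$ with $1\le c\le2$, and the first condition in (3) holds.

If $u$ is bounded, Lemma 2(a) shows that $q^0(N^{10})$ is at least a fixed negative power of $N$. This gives the second condition in (3), and proves item 1.

If $u\to\infty$, then $\overline\Pi(N^{-3})\le2N^{-J(2u)/u}$ decays faster than every power of $N$. Theorem 5 with $\delta_n=N^{-2}$ proves item 2. ∎

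## B Technical lemmas

Let $Z\sim\mathcal N(0,1)$, with density $\varphi$.

**Lemma 1.** *Let $G$ be the whitening map of a symmetric density $q$, with tail $\overline\Pi$. For $u\ge0$, the bounds (5) hold, and*
$$G'(u)=\frac{\varphi(u)}{q(G(u))}\le(1+u)\frac{\overline\Pi(G(u))}{q(G(u))}.$$
*If $q$ is nonincreasing on $[0,\infty)$, then also $G'(u)\le e(1+u)G(u+1)$.*

*Proof.* We have $\overline\Pi(G(u))=P(|Z|>u)$, and differentiating this identity gives the formula for $G'$. The Gaussian bounds $2\varphi(u)/(1+u)\le P(|Z|>u)\le e^{-u^2/2}$ give (5) and the first estimate.

If $q$ is nonincreasing, then
$$q(G(u))\,G(u+1)\ge P(u<Z<u+1)\ge\frac1{1+u}\,\varphi\Big(u+\frac1{1+u}\Big)\ge\frac{\varphi(u)}{e(1+u)}.\qquad∎$$

**Lemma 2.** *Let $\zeta\sim h_p$ with $0<p\le1$, and let $J(y)=e^y-1-y$.*

*(a) For $x\ge1$,*
$$P(|\zeta|>x)\le e^{-J(p\log x)/p},\qquad h_p(x)\ge\frac{\sqrt p}{6x}\,e^{-J(p\log x)/p}.$$

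*(b) Let $G$ be the whitening map of $\zeta$, and let $x=G(u)$ with $u\ge0$. With constants depending only on $p$,*
$$1+G(u)\asymp(1+u)^{2/p},\qquad G'(u)\asymp(1+u)^{2/p-1}.$$
*Moreover, each of $u^2/2$, $-\log P(|\zeta|>x)$ and $-\log h_p(x)$ equals $x^p/p+O(\log(2+x))$.*

*Proof.* (a) The variable $|\zeta|^p/p$ has the gamma law with shape $1/p$ and rate one. The tail estimate is its Chernoff bound.

The normalizing constant of $h_p$ is $2p^{1/p-1}\Gamma(1/p)$. As in [3], Stirling's inequality bounds it by $2\sqrt{2\pi}\,p^{-1/2}e^{p/12-1/p}$, which is at most $6p^{-1/2}e^{-1/p}$. This gives the density estimate.

(b) L'Hôpital's rule and continuity give
$$P(|\zeta|>x)\asymp(1+x)^{1-p}h_p(x),\qquad P(|Z|>u)\asymp\varphi(u)/(1+u).$$
The two probabilities are equal. Taking logarithms gives $1+x\asymp(1+u)^{2/p}$ and the three expansions. Finally,
$$G'(u)=\varphi(u)/h_p(x)\asymp(1+u)(1+x)^{1-p}\asymp(1+u)^{2/p-1}.\qquad∎$$
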